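\documentclass[11pt]{article}

\title{The Hahn--Banach sandwich theorem for image spaces with two additions, and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\cb}[1]{\ensuremath{\left\{ #1 \right\}}}
\newcommand{\pend}{\hfill $\square$}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\OLE}{\overline{E}}
\newcommand{\dom}{{\rm dom \,}}
\newcommand{\epi}{{\rm epi \,}}
\newcommand{\cl}{{\rm cl \,}}
\newcommand{\co}{{\rm co \,}}
\newcommand{\isum}{\mathbin{+^{\negmedspace\centerdot\,}}}
\newcommand{\ssum}{\mathbin{+_{\negmedspace\centerdot\,}}}
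\newcommand{\idif}{\mathbin{-^{\negmedspace\centerdot\,}}}
\newcommand{\triup}{{\vartriangle}}
\newcommand{\trido}{{\triangledown}}
\newcommand{\zi}{\theta^\triup}
\newcommand{\zs}{\theta^\trido}

\begin{document}
\maketitle

\begin{abstract}
We consider partially ordered image spaces with two additions, each of which produces a
conlinear space of convex elements, and which are linked by Moreau's mixed inequality. The
Hahn--Banach sandwich theorem is shown to hold in such a space, without any qualification
condition, if and only if the space is order complete and has a multiplication with $-1$
which exchanges the additions and generates their residuations. It follows that every order
complete, inf-residuated conlinear space of convex elements admits a Fenchel--Rockafellar
theorem with dual attainment and without constraint qualification. The dual variables are
possibly improper affine functions with values in an extension of the space. Finally, one
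condition on segments is necessary and sufficient for such a space to have a separating
family of representations in Kantorovich spaces. In this case, a Fenchel--Moreau theorem on
locally convex spaces holds with affine operators and the improper affine functions of
Hamel and Schrage.
\end{abstract}

\section{Motivation and bibliographical comments}

Which properties of the image space does convex analysis need? Hamel and Schrage
\cite{HamelSchrage10} proposed an answer: order completeness, a residuated addition and a
multiplication with non-negative reals. They supported it by developing a duality theory in
two cases. One is $\OLR = \R \cup \cb{\pm\infty}$ with Moreau's inf-addition $\isum$ and
sup-addition $\ssum$. The other is the lattice $\mathcal Q^\triup$ of all sets
$A = \cl\co(A + C)$ in a locally convex space $Z$ with a convex cone $C$, ordered by
$\supseteq$. The proposal is repeated in \cite[remark 2.10]{Survey}. In both cases, however,
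the duality theorems come from separation in a linear space which lies behind the image
space. It remains open there whether the axioms themselves imply a Hahn--Banach theorem, and
whether they are needed for it. This note answers both questions.

For ordered linear spaces the answer is classical. Kantorovich proved the Hahn--Banach
theorem for image spaces with the least upper bound property, see
\cite{KusraevKutateladze95}. Bonnice, Silverman \cite{BonniceSilverman67} and To \cite{To71}
proved the converse; see \cite{Nehse78} for further equivalent statements. The sandwich
theorems in \cite{FuchssteinerLusky81}, \cite{Roth00}, \cite{GhossoubPrincipiStanca23},
\cite{GoubaultLarrecq25} admit general cones or convex structures as domains, but their image
space is essentially $\R$ or a complete vector lattice with an infinite element added. Wehrung
\cite{Wehrung92} studied the extension of additive maps between positively ordered monoids.
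There is also a parallel theory for lattices, in which complete Boolean algebras are the
appropriate image spaces \cite{Sikorski48}, \cite{Cignoli71}, \cite{BanaschewskiBruns68}.

Our main result, theorem \ref{ThmMain}, concerns a partially ordered set with two additions,
the first defining convexity and the second concavity. We assume that each makes the set a
conlinear space of convex elements, and that Moreau's inequality
$(a \isum b) \ssum c \leq a \isum (b \ssum c)$ holds. No lattice operation, difference,
cancellation law or topology is assumed. Then an affine function can be inserted between any
concave function and any convex function above it if, and only if, the set is order complete
and obeys the rules for $-1$ and for residuation which \cite[section 3]{HamelSchrage10}
establishes for $\OLR$. As in \cite{HamelSchrage10}, affine functions may be improper, and
linear ones need not be additive. The sufficiency part contains the theorems of Kantorovich
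and Sikorski as well as the separation of convex sets by complementary convex sets
\cite{Kakutani37}. The necessity part is a non-cancellative counterpart of the
Bonnice--Silverman--To theorem, in which the subtraction, too, is part of the conclusion.

Spaces like $\mathcal Q^\triup$ have only one addition. Among ordered conlinear spaces of
convex elements, the order complete, inf-residuated ones are precisely those which can be
mapped additively into a space with the Hahn--Banach property and recovered from there by an
increasing sublinear map (theorem \ref{ThmOneAddition}). This gives exact duality theorems in
all of them (theorem \ref{ThmExact}). For $\OLR$, results of this kind are known from the
theory of hemispaces and extended linear functions \cite{MartinezLegazSinger88},
\cite{Waggoner21}, \cite{DudikSchapireTelgarsky22}. The price of exactness is that the dual
variables are, in general, neither continuous nor additive. We therefore also determine when
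ordinary operators are available. Theorem \ref{ThmKantorovich} gives a necessary and
sufficient condition on segments, and theorem \ref{ThmClosed} is the corresponding
Fenchel--Moreau theorem. It contains both biconjugation theorems of \cite{HamelSchrage10}.

Several tools are borrowed. Moreau's inequality \cite{Moreau70} is the weak distributive law
of \cite{CockettSeely97}. Apart from the scalars, the two propositions of section 2 are known:
see Galatos and P\v{r}enosil \cite{GalatosPrenosil23}, and Girard \cite{Girard87} for the
construction by polarity. The use of minimal sublinear functions is a standard way to prove
sandwich theorems \cite{FuchssteinerLusky81}, and the cancellation argument in section 4 goes
back to R{\aa}dstr\"om \cite{Radstrom52}. Conjugates with values in residuated structures
appear in \cite{GetanMartinezLegazSinger03}, and those of vector-valued functions in
\cite{Zowe75}, \cite{BorweinPenotThera84}.

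\section{Two additions}

\subsection{Moreau spaces}

In this note, an \emph{ordered conlinear space} is a partially ordered commutative monoid
$(W, +)$ with a multiplication by positive reals such that $w \mapsto v + w$ and
$w \mapsto tw$ are increasing and
\[
t(v + w) = tv + tw, \quad s(tw) = (st)w, \quad 1w = w, \quad (s+t)w = sw + tw
\]
for $v, w \in W$ and $s, t > 0$. The last equation says that all elements are convex in the
sense of \cite{HamelSchrage10}. It is part of our definition, and it holds in $\OLR$ and in
$\mathcal Q^\triup$. Each map $w \mapsto tw$ is an automorphism, so it fixes the neutral
element and preserves infima and suprema.

\emph{Order complete} means that every subset, including $\emptyset$, has an infimum and a
supremum. The greatest and the least element are then denoted by $+\infty$ and $-\infty$.

\begin{definition}
A Moreau space is a partially ordered set $V$ with one multiplication by positive reals and
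two additions $\isum$, $\ssum$ such that $(V, \isum)$ and $(V, \ssum)$ are ordered conlinear
spaces and
\begin{equation}
\label{EqMoreau} \forall a, b, c \in V \colon (a \isum b) \ssum c \leq a \isum (b \ssum c).
\end{equation}
The neutral elements of $\isum$ and $\ssum$ are denoted by $\zi$ and $\zs$, respectively.
\end{definition}

Since $\zs \isum \zs = 2\zs = \zs$, the choice $a = b = \zs$, $c = \zi$ in \eqref{EqMoreau}
gives $\zi \leq \zs$. Hence
\begin{equation}
\label{EqMix} a \ssum b = (a \isum \zi) \ssum b \leq a \isum (\zi \ssum b) \leq a \isum b.
\end{equation}
Applying \eqref{EqMoreau} twice we also get
\begin{equation}
\label{EqTwice} (a \isum b) \ssum (a' \isum b') \leq a \isum a' \isum (b \ssum b').
\end{equation}

\begin{example}
\label{ExSpaces} {\rm
(a) Let $E$ be an ordered linear space and $\OLE = E \cup \cb{\pm\infty}$. Extend the addition
as in $\OLR$, with $+\infty$ dominating $\isum$ and $-\infty$ dominating $\ssum$. Checking the
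cases with infinite terms shows that $\OLE$ is a Moreau space.

(b) Products of Moreau spaces are Moreau spaces. So is the set $\overline L^0$ of classes of
$\OLR$-valued random variables on a probability space.

(c) A bounded distributive lattice is a Moreau space with $a \isum b = a \vee b$,
$a \ssum b = a \wedge b$ and $ta = a$.

(d) Every ordered conlinear space becomes a Moreau space if its addition is used twice.}
\end{example}

\subsection{Multiplication with $-1$ and residuation}

\begin{definition}
An element $a'$ of a Moreau space is called a negative of $a$ if
\[
a \ssum a' \leq \zi \quad \text{and} \quad \zs \leq a \isum a'.
\]
\end{definition}

In $\OLR$ this means $a' = (-1)a$, and in a distributive lattice it means that $a'$ is the
complement of $a$. The existence of negatives brings with it the arithmetic known from $\OLR$.

\begin{proposition}
\label{PropNegatives} Let every element of the Moreau space $V$ have a negative. Then the
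negative $-a$ of $a$ is unique, and $a \mapsto -a$ is an order reversing involution which
commutes with the multiplication by positive reals. For $a, b, c \in V$,
\begin{align}
\label{EqResiduation} a \leq b \isum c \; & \Longleftrightarrow \; a \ssum (-b) \leq c, \\
\label{EqDeMorgan} -(a \isum b) & = (-a) \ssum (-b).
\end{align}
Thus, the inf-residuation exists and equals $a \idif b = a \ssum (-b)$, and the
sup-residuation equals $a \isum (-b)$. If $V$ is order complete, then for all $M \subseteq V$,
including $M = \emptyset$,
\begin{equation}
\label{EqDistributive} a \isum \inf M = \inf (a \isum M), \quad a \ssum \sup M = \sup (a \ssum M).
\end{equation}
\end{proposition}

{\sc Proof.} Let $b'$ be a negative of $b$. If $a \leq b \isum c$, then
$a \ssum b' \leq c \isum (b \ssum b') \leq c$ by \eqref{EqMoreau}. If $a \ssum b' \leq c$, then
$a \leq (b \isum b') \ssum a \leq b \isum (b' \ssum a) \leq b \isum c$. This proves
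\eqref{EqResiduation}.

Taking $a = \zs$ we see that $b'$ is the least $c$ with $\zs \leq b \isum c$. Therefore, it is
unique, decreasing in $b$ and positively homogeneous in $b$. The definition of a negative is
symmetric, so $-(-b) = b$. By \eqref{EqResiduation}, each side of \eqref{EqDeMorgan} is below
$c$ if and only if $\zs \leq a \isum b \isum c$. Finally, \eqref{EqResiduation} says that
$a \mapsto a \ssum (-b)$ and $c \mapsto b \isum c$ are adjoint maps, which gives the remaining
claims. \pend

\subsection{Order extension}

\begin{proposition}
\label{PropEmbedding} For every Moreau space $U$ there are an order complete Moreau space
$\widehat U$ with negatives and an order embedding $\iota \colon U \to \widehat U$ which
preserves both additions, both neutral elements and the multiplication. Moreover, $\iota$
preserves each infimum $\inf M$ which satisfies $c \isum \inf M = \inf(c \isum M)$ for all
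$c \in U$.
\end{proposition}

{\sc Proof.} Provide $U \times U$ with the componentwise multiplication and the addition
$(a, b) + (a', b') = (a \isum a', b \ssum b')$, whose neutral element is $o = (\zi, \zs)$. By
\eqref{EqMix}, the set $P = \cb{(a, b) \colon b \leq a}$ is closed under both operations. For
$A \subseteq U \times U$ put
\[
A^\circ = \cb{m \in U \times U \colon m + A \subseteq P}.
\]
This set is convex, because $tm + (1-t)m' + n = t(m + n) + (1-t)(m' + n)$. Moreover,
$(tA)^\circ = tA^\circ$. Since $m \in (A + B)^\circ$ means $m + B \subseteq A^\circ$, we also have
\begin{equation}
\label{EqPolar} (A^{\circ\circ} + B)^\circ = (A + B)^\circ.
\end{equation}

Let $\widehat U = \cb{A \colon A = A^{\circ\circ}}$, ordered by $\supseteq$. This is a complete
lattice in which suprema are intersections, and $-A = A^\circ$ is an order reversing
involution. Define
\[
A \isum B = (A + B)^{\circ\circ}, \quad A \ssum B = -\big((-A) \isum (-B)\big).
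\]
By \eqref{EqPolar}, $\isum$ is associative with neutral element $\cb{o}^{\circ\circ}$.
Convexity gives $sA \isum tA = (s+t)A$. Hence $(\widehat U, \isum)$ is an ordered conlinear
space, and so is $(\widehat U, \ssum)$.

The inequality $-A \leq B \isum C$ means $A + B + C \subseteq P$, which is symmetric in $A$,
$B$, $C$. Therefore, $A \leq B \isum C$ is equivalent to $-C \leq (-A) \isum B$, and
\eqref{EqResiduation} holds in $\widehat U$. It shows that $-A$ is a negative of $A$. It also
gives $B \leq (-C) \isum (B \ssum C)$. Inf-adding $A$ and using \eqref{EqResiduation} once more
we obtain \eqref{EqMoreau}.

Put $\iota(a) = \cb{(a, \zs)}^{\circ\circ}$. We claim that also
$\iota(a) = \cb{(\zi, a)}^\circ$. Indeed,
\[
\cb{(a, \zs)}^\circ = \cb{(c, d) \colon d \leq a \isum c}, \quad
\cb{(\zi, a)}^\circ = \cb{(c', d') \colon a \ssum d' \leq c'}.
\]
The first set contains $(\zi, a)$, which gives $\subseteq$. For elements of the two sets,
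\eqref{EqMoreau} yields $d \ssum d' \leq (c \isum a) \ssum d' \leq c \isum c'$, which gives
$\supseteq$.

By \eqref{EqPolar}, the first formula for $\iota$ shows that it preserves $\isum$ and $\zi$,
and the second shows that it preserves $\ssum$ and $\zs$. Next, $\iota(a) \leq \iota(b)$ means
$(b, \zs) \in \iota(a)$, that is, $a \leq b$. Finally, if $a = \inf M$ is an infimum as in the
statement, then
\[
-\iota(a) = \cb{(c, d) \colon d \leq a \isum c} = \bigcap_{m \in M} \big(-\iota(m)\big),
\]
hence $\iota(a) = \inf \iota(M)$. \pend

\medskip If $U$ is a linear space ordered by a cone $C$, one may identify $(a, b)$ with $a - b$.
Then $\widehat U$ consists of the intersections of translates of $C$, that is, of the Dedekind
cuts of $U$.

\section{The sandwich theorem and its converse}

Let $V$ be a Moreau space. A $V$-valued function $f$ on a convex subset of a real linear space
is called \emph{convex} if it satisfies the right inequality in
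\begin{equation}
\label{EqAffine} tf(x) \ssum (1-t)f(y) \leq f(tx + (1-t)y) \leq tf(x) \isum (1-t)f(y)
\end{equation}
for all $x, y$ and $t \in (0,1)$. It is \emph{concave} if it satisfies the left one, and
\emph{affine} if it satisfies both. For example, let $x^*$ be a linear functional and
$r \in \R$. The improper function $\hat x^*_r$ of \cite{HamelSchrage10}, which is $-\infty$
where $x^*(x) \leq r$ and $+\infty$ elsewhere, is affine as a function into any $\OLE$.

Let $U$ be a second Moreau space. A function $p \colon D \to V$ with $D \subseteq U$ is called
\emph{sublinear} if $D$ is closed under $\isum$ and the multiplication, and
\[
p(tx) = tp(x), \quad p(x \isum y) \leq p(x) \isum p(y) \qquad (x, y \in D, \; t > 0).
\]
\emph{Superlinear} functions are defined in the same way with $\ssum$ and $\geq$. A function is
\emph{linear} if it is both sublinear and superlinear. Domains may be empty. A linear space is
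regarded as a Moreau space whose order is equality.

\begin{theorem}
\label{ThmMain} The following statements are equivalent for a Moreau space $V$:
\\
(a) $V$ is order complete, and each of its elements has a negative.
\\
(b) Let $U$ be a Moreau space, $D, D' \subseteq U$, $p \colon D \to V$ sublinear and
$q \colon D' \to V$ superlinear. If $q(y) \leq p(z)$ whenever $y \in D'$, $z \in D$ and
$y \leq z$, then there is an increasing linear $\xi \colon U \to V$ with $\xi \leq p$ on $D$
and $q \leq \xi$ on $D'$.
\\
(c) Every increasing linear $V$-valued function on a subset of a Moreau space $U$ has an
increasing linear extension to $U$.
\\
(d) Let $D, D'$ be convex subsets of a linear space $X$, $f \colon D \to V$ convex and
$g \colon D' \to V$ concave. If $g \leq f$ on $D \cap D'$, then there is an affine
$\xi \colon X \to V$ with $\xi \leq f$ on $D$ and $g \leq \xi$ on $D'$.
\end{theorem}

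{\sc Proof.} (a)$\Rightarrow$(b): If $R \subseteq U \times V$ is closed under componentwise
inf-addition and multiplication, then
\begin{equation}
\label{EqHull} f_R(u) = \inf\cb{v \colon (z, v) \in R, \; u \leq z}
\end{equation}
is increasing, and it is sublinear on $U$ by \eqref{EqDistributive}. This applies to the
epigraph $\epi p = \cb{(z, v) \in D \times V \colon p(z) \leq v}$.

Let $\mathcal S$ be the set of all increasing sublinear $f \colon U \to V$ with $f \leq p$ on
$D$ and $q \leq f$ on $D'$. It contains $f_{\epi p}$. By \eqref{EqDistributive}, it contains
the pointwise infimum of each of its non-empty chains. Zorn's lemma provides a minimal element
$f$ of $\mathcal S$. Put $R = \epi f \cup \cb{(\zi, \zi)}$, which is closed under inf-addition
and multiplication, and
\[
g(x) = \sup\cb{q(y) \idif v \colon y \in D', \; (z, v) \in R, \; y \leq z \isum x}.
\]
We shall show that $g$ is superadditive for $\ssum$ and that $f = g$. Then $\xi = f$ is as
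required.

Let $(y, z, v)$ be admissible in the supremum for $x$, and $(y', z', v')$ in the one for $x'$.
By \eqref{EqTwice}, $y \ssum y' \leq z \isum z' \isum (x \ssum x')$. Using \eqref{EqDeMorgan}
we get
\begin{align*}
\big(q(y) \idif v\big) \ssum \big(q(y') \idif v'\big)
 & = \big(q(y) \ssum q(y')\big) \idif (v \isum v') \\
 & \leq q(y \ssum y') \idif (v \isum v') \leq g(x \ssum x').
\end{align*}
Now \eqref{EqDistributive} gives $g(x) \ssum g(x') \leq g(x \ssum x')$.

For admissible $(y, z, v)$ we have $q(y) \leq f(z \isum x) \leq v \isum f(x)$, hence
$g \leq f$. For the opposite inequality, fix $x \in U$, put $c = g(x)$ and
\[
R' = \epi f \cup \cb{(z \isum tx, v \isum tc) \colon (z, v) \in R, \; t > 0}.
\]
This set is closed under inf-addition and multiplication, and $f_{R'} \leq f$. Let $y \in D'$.
If $y \leq z$ with $(z, v) \in \epi f$, then $q(y) \leq v$. If $y \leq z \isum tx$ with
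$(z, v) \in R$, then $\frac1t(y, z, v)$ is admissible for $x$, and therefore
$q(y) \leq v \isum tc$. Thus $f_{R'} \in \mathcal S$, and minimality gives $f_{R'} = f$. Since
$(x, c) \in R'$, we obtain $f(x) \leq c = g(x)$.

(b)$\Rightarrow$(c): Take the given function as both $p$ and $q$.

(c)$\Rightarrow$(a): Extend $\iota^{-1} \colon \iota(V) \to V$ to an increasing linear map
$r \colon \widehat V \to V$. For $M \subseteq V$, the element $r(\inf \iota(M))$ is the infimum
of $M$. For $a \in V$, the element $a' = r(-\iota(a))$ satisfies
\[
a \ssum a' \leq r\big(\iota(a) \ssum (-\iota(a))\big) \leq \zi, \quad
\zs \leq r\big(\iota(a) \isum (-\iota(a))\big) \leq a \isum a'.
\]

(b)$\Rightarrow$(d): Apply (b) in $U = X \times \R$ with $p(tx, t) = tf(x)$ for $x \in D$,
$t > 0$ and $q(tx, t) = tg(x)$ for $x \in D'$, $t > 0$. Restrict the resulting function to
$X \times \cb{1}$.

(d)$\Rightarrow$(a): Let $I$, $J$ be disjoint, possibly empty sets, and let $a_k, b_k \in V$ for
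$k \in I \cup J$ satisfy
\begin{equation}
\label{EqCompatible} \forall i \in I, \; \forall j \in J \colon b_i \ssum b_j \leq a_i \isum a_j.
\end{equation}
We claim that there is $c \in V$ such that
\begin{equation}
\label{EqInterpolation} \forall i \in I \colon b_i \leq a_i \isum c, \qquad
\forall j \in J \colon b_j \ssum c \leq a_j.
\end{equation}

Let $X$ be a linear space with basis $(e_k)_{k \in I \cup J}$. For $x = \sum x_k e_k$ put
$\sigma(x) = \sum_{i \in I} x_i$ and $\tau(x) = \sum_{j \in J} x_j$. Let $D$ and $D'$ consist
of those $x$ with non-negative coordinates for which $\sigma(x) + 2\tau(x) = 2$ and
$2\sigma(x) + \tau(x) = 2$, respectively. For $x \in D$, let $f(x)$ be the inf-sum of the
elements $\frac12 x_k a_k$ with $x_k > 0$. For $x \in D'$, let $g(x)$ be the sup-sum of the
elements $\frac12 x_k b_k$ with $x_k > 0$. Then $f$ is convex and $g$ is concave.

If $x \in D \cap D'$, then $\sigma(x) = \tau(x) = \frac23$, so
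$x = \sum_{i,j} \lambda_{ij}(e_i + e_j)$ with $\lambda_{ij} = \frac32 x_i x_j$. Hence $2g(x)$
is the sup-sum of the elements $\lambda_{ij}(b_i \ssum b_j)$ with $\lambda_{ij} > 0$, and
$2f(x)$ is the inf-sum of the corresponding elements $\lambda_{ij}(a_i \isum a_j)$. By
\eqref{EqCompatible} and \eqref{EqMix}, $g(x) \leq f(x)$.

Take $\xi$ from (d) and put $c = \xi(0)$. Since $2e_i, e_j \in D$ and $e_i, 2e_j \in D'$,
\begin{align*}
\tfrac12 b_i \leq \xi(e_i) & \leq \tfrac12 \xi(2e_i) \isum \tfrac12 c \leq \tfrac12 (a_i \isum c), \\
\tfrac12 (b_j \ssum c) & \leq \tfrac12 \xi(2e_j) \ssum \tfrac12 c \leq \xi(e_j) \leq \tfrac12 a_j.
\end{align*}
This proves \eqref{EqInterpolation}.

Given $M \subseteq V$, let $(a_j, b_j)$ run through the pairs $(m, \zs)$ with $m \in M$, and
$(a_i, b_i)$ through the pairs $(\zi, b)$ with $b$ a lower bound of $M$. Then
\eqref{EqCompatible} holds, and \eqref{EqInterpolation} says $c = \inf M$. Given $a \in V$, take
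the single pairs $(a_i, b_i) = (a, \zs)$ and $(a_j, b_j) = (\zi, a)$. Then \eqref{EqCompatible}
reads $a \leq a$, and \eqref{EqInterpolation} says that $c$ is a negative of $a$. \pend

\medskip We shall call a Moreau space with these properties a \emph{Hahn--Banach space}. Examples
are $\OLR$, $\overline L^0$, complete Boolean algebras, the Dedekind cuts of an arbitrary
ordered linear space, and $\OLE$ for a Kantorovich space $E$ (see the appendix).

For $V = \OLE$, a finite $p$ on a linear space and a linear operator $q$ on a subspace,
statement (b) is the Hahn--Banach--Kantorovich theorem. Increasing linear maps between
distributive lattices are lattice homomorphisms, so (c) contains Sikorski's extension theorem.
For the Boolean algebra with two elements, (d) says that disjoint convex sets lie in
complementary convex sets.

\begin{remark}
\label{RemNoSingle} {\rm
In a Hahn--Banach space, \eqref{EqDistributive} with $M = \emptyset$ gives
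\[
(+\infty) \isum (-\infty) = +\infty, \quad (+\infty) \ssum (-\infty) = -\infty.
\]
Hence a Moreau space with more than one element cannot satisfy (d) if its additions coincide.

Negatives were obtained from (d) with $X = \R^2$. If $\mathcal Q^\triup$ had negatives for some
second addition, each of its elements would have the form $\zs \idif B$ and so be an
intersection of translates of the set $\zs$. All half spaces in $\mathcal Q^\triup$ would then
be translates of each other. Apart from this case, no second addition satisfying
\eqref{EqMoreau} makes even the planar sandwich theorem true in $\mathcal Q^\triup$. This is
the reason for passing to another space in the next section.}
\end{remark}

\begin{remark}
\label{RemAffine} {\rm
Let $\xi \colon X \to \OLE$ be affine. If two of the three values of $\xi$ occurring in
\eqref{EqAffine} belong to $E$, then so does the third, and both inequalities are equations.
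Hence $\xi^{-1}(E)$ is empty or an affine subspace, and $\xi$ is an ordinary affine operator on
it.

Suppose that $X = \R^n$ and that $\xi$ is neither constant nor everywhere finite. The disjoint
convex sets $\xi^{-1}(-\infty)$ and $\xi^{-1}(+\infty)$ then have a dense union and are both
non-empty. Separating them shows that $\xi$ agrees with some $\hat x^*_r$ outside a hyperplane,
on which the argument can be repeated. Thus, $\xi$ is described by at most $n$ functions
$\hat x^*_r$, followed by an affine operator or an infinite constant.}
\end{remark}

\section{Image spaces with one addition}

An order complete ordered conlinear space $W$ is \emph{inf-residuated} if
$w + \inf M = \inf(w + M)$ for all $w \in W$ and $M \subseteq W$. In particular, $+\infty$ then
dominates the addition.

\subsection{Representation in a Hahn--Banach space}

\begin{definition}
Let $W$ be an order complete, inf-residuated ordered conlinear space. A representation of $W$
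is a positively homogeneous map $\pi$ into a Hahn--Banach space $V$ which preserves all infima
and satisfies $\pi(v + w) = \pi(v) \isum \pi(w)$. Its adjoint $\rho \colon V \to W$ is given by
$\rho(v) = \inf\cb{w \in W \colon v \leq \pi(w)}$. A set $\Pi$ of representations is separating
if $\pi(a) \leq \pi(b)$ for all $\pi \in \Pi$ implies $a \leq b$.
\end{definition}

Since $\pi$ preserves infima,
\begin{equation}
\label{EqAdjoint} \rho(v) \leq w \; \Longleftrightarrow \; v \leq \pi(w).
\end{equation}
Hence $\rho$ preserves suprema and is positively homogeneous. It is also subadditive, since
$v \isum v' \leq \pi(\rho(v) + \rho(v'))$. If $\pi$ is injective, then it is an order embedding
and $\rho \circ \pi$ is the identity.

For $W = \mathcal Q^\triup$, the support functions $\pi(A) = \inf_{z \in A} -z^*(z)$, with
$z^* \neq 0$ in the negative dual cone of $C$, form a separating set of representations in
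$\OLR$. In this case, $\rho(r) = \cb{z \in Z \colon r \leq -z^*(z)}$. The next result says that
the axioms of \cite{HamelSchrage10} are exactly what such a pair of maps requires.

\begin{theorem}
\label{ThmOneAddition} The following statements are equivalent for an ordered conlinear space
$W$:
\\
(a) $W$ is order complete and inf-residuated.
\\
(b) There are a Hahn--Banach space $V$ and increasing, positively homogeneous maps
$\pi \colon W \to V$, $\rho \colon V \to W$ such that $\rho \circ \pi$ is the identity and
\[
\pi(w + w') = \pi(w) \isum \pi(w'), \quad \rho(v \isum v') \leq \rho(v) + \rho(v').
\]
In this case, $W$ has an injective representation.
\end{theorem}

{\sc Proof.} Assume (a) and apply proposition \ref{PropEmbedding} to $W$ as in example
\ref{ExSpaces} (d). By theorem \ref{ThmMain}, $\widehat W$ is a Hahn--Banach space. The map
$\iota$ is an injective representation, and together with its adjoint it satisfies (b).

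Assume (b). For $M \subseteq W$, the element $\rho(\inf \pi(M))$ is the infimum of $M$. Hence,
by \eqref{EqDistributive},
\[
\inf(w + M) = \rho\big(\pi(w) \isum \inf \pi(M)\big) \leq w + \inf M.
\]
The opposite inequality is trivial. \pend

\subsection{Representation in Kantorovich spaces}

From now on, $W$ is an order complete, inf-residuated ordered conlinear space with more than one
element, and $W_0 = W \setminus \cb{+\infty}$. A \emph{Kantorovich representation} is a
representation $\pi \colon W \to \OLE$, where $E$ is a Kantorovich space, such that
$\pi < +\infty$ on $W_0$.

\begin{theorem}
\label{ThmKantorovich} The space $W$ has a separating set of Kantorovich representations if and
only if
\begin{equation}
\label{EqSegment} \forall v, w \in W_0 \colon \inf_{0 < t < 1} \big((1-t)w + tv\big) \leq w.
\end{equation}
\end{theorem}

{\sc Proof.} Condition \eqref{EqSegment} holds in $\OLE$. If $v$ or $w$ is $-\infty$, then so is
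the infimum. Otherwise, each lower bound $l \in E$ satisfies $n(l - w) \leq v - w$ for all
$n \geq 2$, so $l \leq w$ by the Archimedean property. A separating set of Kantorovich
representations carries \eqref{EqSegment} over to $W$.

Conversely, assume \eqref{EqSegment}.

\emph{Step 1: two consequences.} The set $W_0$ is closed under addition. Indeed,
$v + w = +\infty$ would imply $(1-t)w + tv = +\infty$ for all $t \in (0,1)$, contradicting
\eqref{EqSegment}. Moreover, for $v, w \in W_0$ and a sequence $t_n \to 0$ in $(0,1)$,
\begin{equation}
\label{EqSequence} \big(\forall n \colon x \leq (1 - t_n)w + t_n v\big) \; \Longrightarrow \; x \leq w.
\end{equation}
To see this, take convex combinations of the given inequalities. They show
$x \leq (1-t)w + tv$ for all $t$ in an interval $(0, \eps]$ with $\eps < 1$. Now apply
\eqref{EqSegment} with $(1 - \eps)w + \eps v$ in place of $v$.

\emph{Step 2: cancellation.} Fix $k \in W_0$ and put
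\[
F = \cb{w \in W_0 \colon \exists s > 0, \; \exists c \in W_0 \colon sk \leq w + c}.
\]
This set contains $k$ and the neutral element, and it is closed under addition and
multiplication. It contains every element of $W_0$ which lies above one of its elements.
Moreover, $v + w \in F$ implies $v, w \in F$. We claim that, for $x, y, u, v \in F$,
\begin{equation}
\label{EqCancel} \big(\forall n \geq 1 \colon nx + u \leq ny + v\big) \; \Longrightarrow \;
x + k \leq y + k.
\end{equation}
Choose $s$, $c$ with $sk \leq u + c$ and put $v' = \frac1s(v + c)$. Then
$nx + sk \leq ny + sv'$. For $n > s$ put $t_n = s/n$, divide by $n$ and add $(1 - t_n)k$. This
gives
\[
x + k \leq (1 - t_n)(y + k) + t_n(y + v'),
\]
and \eqref{EqSequence} proves the claim.

\emph{Step 3: a linear space.} For $x, y \in F$ write $x \preceq y$ if $x + u \leq y + u$ for
some $u \in F$. This is a preorder which is compatible with the operations and satisfies the
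cancellation law. By induction, $x + u \leq y + u$ implies $nx + u \leq ny + u$ for all $n$. So
\eqref{EqCancel} shows that one can always take $u = k$.

Preorder $F \times F$ by declaring $(x, y)$ below $(x', y')$ if $x + y' \preceq x' + y$, and
identify equivalent pairs. As usual, this produces an ordered linear space $G$ and an additive,
positively homogeneous map $j \colon F \to G$ such that $G = j(F) - j(F)$ and
\[
j(x) \leq j(y) \; \Longleftrightarrow \; x + k \leq y + k.
\]
The space $G$ is Archimedean. Indeed, $n(j(x) - j(y)) \leq j(v) - j(u)$ means
$nx + (u + k) \leq ny + (v + k)$, and \eqref{EqCancel} applies. By the appendix, $G$ is a
subspace of a Kantorovich space $E$ in which each element is the supremum of the non-empty set
of elements of $G$ below it.

\emph{Step 4: the representation.} Define $\pi_k \colon W \to \OLE$ by
\[
\pi_k(w) = \left\{
\begin{array}{ccl}
j(w) & : & w \in F, \\
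-\infty & : & w \in W_0 \setminus F, \\
+\infty & : & w = +\infty.
\end{array} \right.
\]
The properties of $F$ show that $\pi_k$ is increasing, positively homogeneous and additive for
$\isum$. Let $w = \inf M$ and $e = \inf \pi_k(M)$. We have to show $e \leq \pi_k(w)$. This is
clear if $e = -\infty$. If $e = +\infty$, then $M \subseteq \cb{+\infty}$ and $w = +\infty$.

Let $e \in E$. Then $w \in W_0$ and $M \subseteq F \cup \cb{+\infty}$. Take $x, y \in F$ with
$j(x) - j(y) \leq e$. Then $x + k \leq m + y + k$ for all $m \in M$. Since $W$ is
inf-residuated, $x + k \leq w + y + k$. Hence $w + y + k \in F$, so $w \in F$ and
$j(x) - j(y) \leq j(w)$. Taking the supremum over $x$, $y$ gives $e \leq \pi_k(w)$.

\emph{Step 5: separation.} Let $\pi_k(a) \leq \pi_k(b)$ for all $k \in W_0$. We may assume
$b \in W_0$, and then $a \in W_0$. For $k = a$, the element $\pi_a(a)$ is finite, so $b \in F$
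and $a + a \leq b + a$. By induction, $(n+1)a \leq nb + a$ for all $n$. Now \eqref{EqSequence}
with $t_n = 1/(n+1)$ gives $a \leq b$. \pend

\medskip Condition \eqref{EqSegment} holds in $\mathcal Q^\triup$ because its elements are closed
sets. It fails, for example, for the lattice of all convex subsets of $\R$, and for the cuts of
the lexicographically ordered plane. Theorem \ref{ThmOneAddition} still applies to these spaces.

\section{Applications}

We shall repeatedly use the following observation. If $V$ is a Hahn--Banach space,
$h \colon X \to V$ is convex and $c \in V$, then $x \mapsto h(x) \idif c$ is convex. This follows
from $h(x) \leq c \isum (h(x) \idif c)$ and $tc \isum (1-t)c = c$.

\subsection{Directional derivatives}

Let $V$ be a Hahn--Banach space, $X$ a linear space and $g \colon X \to V$ convex. As in
\cite{HamelSchrage10}, put
\[
g'(x_0, x) = \inf_{t > 0} \frac1t \big(g(x_0 + tx) \idif g(x_0)\big).
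\]
Let $\partial^{ex} g(x_0)$ be the set of all linear $\xi \colon X \to V$, in the sense of section
3, such that $\xi(x) \leq g(x_0 + x) \idif g(x_0)$ for all $x \in X$. With these subgradients,
the max-formula needs neither properness nor an interior point.

\begin{theorem}
\label{ThmMax} For all $x_0, x \in X$,
\[
g'(x_0, x) = \max\cb{\xi(x) \colon \xi \in \partial^{ex} g(x_0)}.
\]
\end{theorem}

{\sc Proof.} The function $h(y) = g(x_0 + y) \idif g(x_0)$ is convex. Hence
$R = \cb{(sy, sv) \colon s > 0, \; h(y) \leq v}$ is closed under inf-addition and
multiplication, and $p = g'(x_0, \cdot)$ is the sublinear function $f_R$ from \eqref{EqHull}. By
homogeneity, $\partial^{ex} g(x_0)$ is the set of linear minorants of $p$. The restriction $q$ of
$p$ to $\cb{tx \colon t > 0}$ is superlinear. Theorem \ref{ThmMain} (b) gives a linear
$\xi \leq p$ with $\xi(x) = p(x)$. \pend

\begin{example} {\rm
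Order $Z = \R^2$ lexicographically. Put $g(x) = (x^2, 0)$ for $x \leq 0$ and
$g(x) = (0, -\sqrt x)$ for $x \geq 0$. Then $g \colon \R \to Z$ is convex. It has no $Z$-valued
subgradient $(\alpha, \beta)$ at $0$, since this would require $\alpha = 0$ and
$\beta x \leq -\sqrt x$ for all $x > 0$. In $V = \widehat Z$, the derivative $g'(0, 1)$ is the cut
$\cb{z \in \R^2 \colon z_1 \geq 0}$, and theorem \ref{ThmMax} provides a subgradient with this
slope.}
\end{example}

\subsection{Legendre--Fenchel conjugation}

Let $\pi \colon W \to V$ be a representation with adjoint $\rho$. The conjugate of
$f \colon X \to W$ at an affine function $\xi \colon X \to V$ is
\[
f^*_\pi(\xi) = \sup_{x \in X} \big(\xi(x) \idif \pi(f(x))\big).
\]
By \eqref{EqResiduation} and \eqref{EqAdjoint}, the function
\begin{equation}
\label{EqMinorant} S_{\pi, \xi}(x) = \rho\big(\xi(x) \idif f^*_\pi(\xi)\big)
\end{equation}
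is a minorant of $f$. It is convex, since $\rho$ is increasing and sublinear. If
$\xi \leq \pi \circ f$, then $f^*_\pi(\xi) \leq \zi$ and hence
$S_{\pi, \xi} \geq \rho \circ \xi$. Note also that $-\xi$ is affine, by proposition
\ref{PropNegatives}.

\begin{theorem}
\label{ThmExact} Let $\pi \colon W \to V$ be a representation, $X$, $Y$ linear spaces and
$A \colon X \to Y$ a linear operator.
\\
(a) If $\pi$ is injective, then $f \colon X \to W$ is convex if and only if
$f(x) = \max_\xi S_{\pi, \xi}(x)$ for all $x \in X$, where $\xi$ runs through the affine
functions from $X$ to $V$.
\\
(b) Let $f \colon X \to W$ and $g \colon Y \to W$ be convex, and let
$a = \inf_{x \in X} \big(f(x) + g(Ax)\big)$. For affine $\eta \colon Y \to V$ put
\[
d(\eta) = \big(-f^*_\pi(-\eta \circ A)\big) \ssum \big(-g^*_\pi(\eta)\big).
\]
Then $\pi(a) = \max_\eta d(\eta)$. If $\pi$ is injective, then
$a = \max_\eta \rho(d(\eta))$.
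\end{theorem}

{\sc Proof.} (a) A supremum of convex functions is convex. If $f$ is convex and $x_0 \in X$,
apply theorem \ref{ThmMain} (d) to $\pi \circ f$ and its restriction to $D' = \cb{x_0}$. This
gives an affine $\xi \leq \pi \circ f$ with $\xi(x_0) = \pi(f(x_0))$, and therefore
$S_{\pi, \xi}(x_0) = f(x_0)$.

(b) By \eqref{EqDeMorgan},
\begin{align*}
-f^*_\pi(-\eta \circ A) & = \inf_{x \in X} \big(\pi(f(x)) \isum \eta(Ax)\big), \\
-g^*_\pi(\eta) & = \inf_{y \in Y} \big(\pi(g(y)) \isum (-\eta(y))\big).
\end{align*}
Taking $y = Ax$ and using \eqref{EqTwice} we get, for each $x \in X$,
\[
d(\eta) \leq \pi(f(x)) \isum \pi(g(Ax)) \isum \big(\eta(Ax) \ssum (-\eta(Ax))\big)
\leq \pi\big(f(x) + g(Ax)\big).
\]
Thus $d(\eta) \leq \pi(a)$.

By \eqref{EqDistributive}, the function $h(y) = \inf\cb{\pi(f(x)) \colon Ax = y}$ is convex and
satisfies $\pi(a) \leq h(y) \isum \pi(g(y))$ for all $y \in Y$. Hence $\pi(a) \ssum (-h)$ is a
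concave minorant of $\pi \circ g$. Theorem \ref{ThmMain} (d) gives an affine $\eta$ with
\begin{equation}
\label{EqSolution} \pi(a) \ssum (-h) \leq \eta \leq \pi \circ g.
\end{equation}
The left inequality implies $-f^*_\pi(-\eta \circ A) \geq \pi(a)$, and the right one implies
$-g^*_\pi(\eta) \geq \zs$. Therefore, $d(\eta) \geq \pi(a)$. The last claim follows by applying
$\rho$. \pend

\medskip By theorem \ref{ThmOneAddition}, an injective representation always exists. So the
duality theorem holds in every $W$ considered here.

\begin{remark} {\rm
The usual constraint qualification makes the dual solution proper. Let $\pi$ be a Kantorovich
representation with $\pi(a) \in E$, and write $\dom f = f^{-1}(W_0)$. Assume that $0$ is an
algebraic interior point of $\dom g - A(\dom f)$. By \eqref{EqSolution}, $\eta < +\infty$ on
$\dom g$ and $\eta > -\infty$ on $A(\dom f)$. For $y \in \dom g$ and $y' \in A(\dom f)$ there are
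$z \in \dom g$, $z' \in A(\dom f)$ and $t \in (0,1)$ with
\[
ty + (1-t)z = ty' + (1-t)z'.
\]
At this point $\eta$ is finite, so $\eta(y)$ and $\eta(y')$ are finite by \eqref{EqAffine}. The
two sets together span $Y$ affinely. By remark \ref{RemAffine}, $\eta$ is an ordinary affine
operator from $Y$ to $E$.}
\end{remark}

\subsection{Closed convex functions}

Let $X$ be a separated locally convex space with dual $X^*$, and let $\mathcal N$ be the set of
its convex symmetric neighborhoods of $0$. A function $f$ from $X$ into a complete lattice is
called \emph{closed} if
\[
\forall x \in X \colon f(x) = \sup_{N \in \mathcal N} \, \inf_{y \in x + N} f(y).
\]
Pointwise suprema of closed functions are closed. For convex functions into $\mathcal Q^\triup$,
the condition means that the graph is closed, see \cite[section 2.2]{HamelSchrage12}.

Let $\Pi$ be a set of Kantorovich representations of $W$. For $\pi \colon W \to \OLE$ in $\Pi$,
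let $X^\triup_\pi$ consist of two kinds of functions. The first are the functions
$x \mapsto Tx - e$, where $e \in E$ and $T \colon X \to E$ is a linear operator which is bounded
above on some $N \in \mathcal N$. The second are the improper functions $\hat x^*_r$ with
$x^* \in X^*$, $r \in \R$. With $S_{\pi, \xi}$ from \eqref{EqMinorant}, the biconjugate of
$f \colon X \to W$ is
\[
f^{**}(x) = \sup\cb{S_{\pi, \xi}(x) \colon \pi \in \Pi, \; \xi \in X^\triup_\pi}.
\]

\begin{theorem}
\label{ThmClosed} The function $f^{**}$ is a closed convex minorant of $f$. The equation
$f = f^{**}$ holds for all closed convex $f \colon X \to W$ if and only if $\Pi$ is separating.
Such a set $\Pi$ exists if and only if $W$ satisfies \eqref{EqSegment}.
\end{theorem}

{\sc Proof.} Every $\xi \in X^\triup_\pi$ is closed. For $\hat x^*_r$ this is clear. If
$T \leq u$ on $N$, then $T \geq Tx - \eps u$ on $x + \eps N$, and the Archimedean property
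applies. For $c \in \OLE$, the function $\zeta = \xi \idif c$ belongs to $X^\triup_\pi$ or is
constant, so it is closed as well. Since $\rho$ preserves suprema,
\[
\rho(\zeta(x)) = \sup_{N \in \mathcal N} \rho\Big(\inf_{x + N} \zeta\Big)
\leq \sup_{N \in \mathcal N} \, \inf_{x + N} \rho \circ \zeta.
\]
Hence each $S_{\pi, \xi}$ is a closed convex minorant of $f$, and so is $f^{**}$.

Let $\Pi$ be separating, so that it is non-empty. Let $f$ be closed and convex, and let
$x_0 \in X$. The set $\dom f$ is convex. If $x_0 \notin \cl \dom f$, there are $x^* \in X^*$ and
$r \in \R$ with $x^* \leq r$ on $\dom f$ and $x^*(x_0) > r$. For any $\pi \in \Pi$ we then have
$\hat x^*_r \leq \pi \circ f$, so $f^{**}(x_0) \geq \rho(+\infty) = +\infty$.

Now let $x_0 \in \cl \dom f$ and $N \in \mathcal N$. The function $h(x) = \inf_{x + N} f$ is a
convex minorant of $f$. Choose $x_1 \in \dom f \cap (x_0 + \frac12 N)$. Then $h \leq f(x_1)$ on
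$x_0 + \frac12 N$. We claim that
\begin{equation}
\label{EqLocal} \forall \pi \in \Pi \colon \pi(h(x_0)) \leq \pi(f^{**}(x_0)).
\end{equation}
The left hand side is not $+\infty$, so we may assume that it belongs to $E$. Theorem
\ref{ThmMain} (d) gives an affine $\xi \leq \pi \circ h$ with $\xi(x_0) = \pi(h(x_0))$. On the
set $x_0 + \frac12 N$ we have $\xi \leq \pi(f(x_1)) < +\infty$. This set is symmetric about
$x_0$, so convexity gives $\xi > -\infty$ there as well. By remark \ref{RemAffine}, $\xi$ is an
ordinary affine operator on $X$, and it belongs to $X^\triup_\pi$. Hence
$f^{**}(x_0) \geq \rho(\xi(x_0))$, which is \eqref{EqLocal} by \eqref{EqAdjoint}.

Since $\Pi$ is separating, $h(x_0) \leq f^{**}(x_0)$. Taking the supremum over $N$ gives
$f(x_0) \leq f^{**}(x_0)$.

Conversely, let $f = f^{**}$ for all constant functions, and let $\pi(a) \leq \pi(b)$ for all
$\pi \in \Pi$. For $f \equiv a$ we have $S_{\pi, \xi} \leq \rho(\pi(a)) \leq b$, hence
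$a \leq b$. The last statement is theorem \ref{ThmKantorovich}. \pend

\medskip For $W = \OLR$ with the identity, and for $W = \mathcal Q^\triup$ with the support
functions, theorem \ref{ThmClosed} gives the scalar and the set-valued biconjugation theorem of
\cite{HamelSchrage10}.

\section{Appendix: Kantorovich spaces}

By a \emph{Kantorovich space} we mean a partially ordered real linear space $E$ in which every
non-empty set with an upper bound has a supremum. The positive cone need not be generating, and
$E = \cb{0}$ is allowed. Equivalently, $\OLE$ is order complete.

An ordered linear space is \emph{Archimedean} if $nx \leq y$ for all $n \geq 1$ implies
$x \leq 0$. Kantorovich spaces are Archimedean, since $s = \sup_n nx$ satisfies $s \leq s - x$.

We use the following form of the Dedekind completion theorem
\cite[chapter 2]{KalauchVanGaans19}. An Archimedean ordered linear space with a generating cone
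is an ordered linear subspace of a Dedekind complete vector lattice, each element of which is the
supremum of the non-empty set of elements of the subspace below it.

If $G$ is Archimedean and its cone $G_+$ is not generating, write $G = G_0 \oplus G_1$ with
$G_0 = G_+ - G_+$. Let $E_0$ be the completion of $G_0$, and order $E = E_0 \oplus G_1$ by the
cone of $E_0$. A set with an upper bound lies in a single coset of $E_0$. Hence $E$ is a
Kantorovich space, and each of its elements is the supremum of the non-empty set of elements of
$G$ below it.

\end{document}
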